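# How Large Should Strata Be in the Presence of Attrition? Exact Minimax Bias and Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Experimenters who expect attrition are often advised to replace matched pairs with larger strata. Bai, Hsieh, Liu and Tabord-Meehan (2024) found little support for this advice in the estimands of the usual estimators. We ask what larger strata do for the best estimator. Suppose that outcomes lie in $[0,1]$, attrition is ignorable within strata, and no unit attrits with probability above $\epsilon$. Let $\rho=(1-\sqrt{1-\epsilon})/(1+\sqrt{1-\epsilon})$. The difference in means has worst-case asymptotic bias $2\rho$ at every stratum size, and strata fixed effects always do worse. With $k$ treated and $k$ control units per stratum, the smallest worst-case bias of any estimator is exactly $2\rho^k/(1+\rho^{2k})$, at every sample size $n$. For $\epsilon<3/4$, the minimax root mean squared error is asymptotic to the larger of this number and $1/\sqrt{n(1-\epsilon)}$, uniformly in $k$. One explicit estimator attains both. We also determine the cost of imperfect matching, and what can be learned when no $\epsilon$ is known.

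## 1 Introduction

In this paper we determine how much protection against attrition bias a stratum of a given size can provide.

The question comes from a disagreement about experimental design. King et al. (2007) and Bruhn and McKenzie (2009) argue that matched pairs guard against attrition related to the matching variables. Glennerster and Takavarasha (2013) and McKenzie (2022) favor strata of at least four units. Bai, Hsieh, Liu and Tabord-Meehan (2024), henceforth BHLT, derive the estimands of the difference-in-means and fixed effects estimators, for pairs and for very large strata. In general neither estimator recovers the average treatment effect in either design, even if attrition is ignorable given the matching variables. They therefore see no compelling case that larger strata solve the problem. Their analysis does not say whether the failure belongs to the designs or to the two estimators.

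To separate these, we optimize over all estimators. For pairs, the design is at fault. Keeping all respondents is nearly optimal, and dropping incomplete pairs has exactly twice the optimal worst-case bias. For larger strata, the estimators are at fault. The optimal bias falls by a factor of about $4/\epsilon$ each time one treated and one control unit are added to every stratum, where $\epsilon$ bounds the attrition probabilities. The optimal estimator weights each arm of each stratum according to its number of respondents.

Next, we account for sampling error and imperfect matches. When $\epsilon<3/4$, the same estimator is asymptotically minimax for squared error, with the exact constant, along every sequence of stratum sizes. This gives a sharp threshold, logarithmic in $n$, beyond which larger strata bring no first-order gain. Finally, we drop the bound on attrition probabilities. Pair labels then add nothing to the bounds of Horowitz and Manski (2000), while strata of four can shorten those bounds by a large, observable factor.

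Our paper belongs to the literature on attrition in finely stratified experiments. Fukumoto (2022) compares dropping and keeping incomplete pairs. Heß and Schmidt (2026) combine complete and incomplete pairs optimally when attrition is independent of outcomes. Ferman, Siqueira and Possebom (2026) study Lee bounds. A related model of clustered survey nonresponse appears in Shao (2007) and Skinner and D'Arrigo (2011). To our knowledge, none of this work finds the best accuracy available at a given stratum size.

The closest paper is Lee and Weidner (2026). They bound treatment effects by pooling a few units with identical covariates, which produces weights that are polynomials in the propensity score. They characterize the undominated second-order bounds. They leave open both a theory for inexact matches and a data-driven choice of their reference score. We use polynomial weights as they do, but prove optimality among all estimators and allow inexact matches.

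The pairing of Chebyshev weights with moment-matching lower bounds is also not ours. It was used by Wu and Yang (2019) for support size, and by Ma, Zhu, Jiao and Wainwright (2021) for off-policy evaluation. Our estimator is a binomial counterpart of the one in Ma et al. Those papers analyze Poisson counts and do not obtain exact constants. For observational data with $J$ covariate categories, Zeng et al. (2024) and Tan and Syrgkanis (2026) give the rate $J/(n\log n)+n^{-1/2}$. Strata of fixed, equal size behave differently: the error does not vanish when $n/J$ is fixed, and it falls geometrically as $n/J$ grows. Geometric shrinkage of bounds is known in short panels (Chernozhukov et al., 2013; Davezies, D'Haultfœuille and Laage, 2021).

Section 2 gives the model and Section 3 the results. Section 4 is a numerical illustration, and Section 5 draws practical lessons. Proofs are in the Appendix.

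## 2 Setup and Notation

There are $n=2kJ$ units, grouped into strata $S_1,\dots,S_J$ of size $2k$. We condition on baseline covariates and on the grouping, so an estimator may depend on both in any way. For $d\in\{0,1\}$, unit $i$ has a potential outcome $Y_i(d)$ and a potential response indicator $R_i(d)$. With treatment status $D_i$, we observe $D_i$, $R_i=R_i(D_i)$ and $Y_i=R_iY_i(D_i)$.

**Assumption 2.1.** The vectors $(Y_i(1),Y_i(0),R_i(1),R_i(0))$ are independent across $i$. Moreover, $Y_i(d)\in[0,1]$, and $(Y_i(1),Y_i(0))$ is independent of $(R_i(1),R_i(0))$.

Since covariates are held fixed, the last condition is ignorability given covariates, as in Assumption 2.3 of BHLT.

**Assumption 2.2.** Each stratum is partitioned into blocks of even size. A uniformly random half of each block is treated, independently across blocks and of the potential variables.

The case $k=1$ is a matched-pair design. One block per stratum is the usual stratified design. Blocks of size two describe a matched-pair experiment whose pairs are merged, using baseline covariates, at the analysis stage.

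Write $q_i(d)=E[R_i(d)]$ and $\mu_i(d)=E[Y_i(d)]$. The parameter of interest is
$$\theta_n=\frac1n\sum_{i=1}^n(\mu_i(1)-\mu_i(0)).$$
Under i.i.d. sampling of units, it differs from the population average treatment effect by a term with mean zero and variance at most $1/n$.

For $x\in\mathbb R^n$, let $V(x)=n^{-1}\sum_j\sum_{i\in S_j}(x_i-\bar x_j)^2$, where $\bar x_j$ is the mean over $S_j$. For $\epsilon\in(0,1)$ and $\delta\in[0,1]$, let $\mathbf Q(\epsilon,\delta)$ contain the distributions satisfying Assumption 2.1 with
$$q_i(d)\ge1-\epsilon,\qquad V(q(d))\le\delta^2,\qquad V(\mu(d))\le\delta^2\qquad\text{for all }i,d.$$
Thus $\delta$ measures match quality, and $\delta=0$ means exact matching. Nothing links one stratum to another. Throughout,
$$a=1-\epsilon,\qquad \phi(x)=\frac{1-\sqrt x}{1+\sqrt x},\qquad \rho=\phi(a),\qquad b_k=\frac{2\rho^k}{1+\rho^{2k}}.$$

To discuss probability limits and identification, we also use a *random-strata model*. Each stratum has an unobserved type $(q(1),q(0),F_1,F_0)$, drawn i.i.d. from a distribution $G$. Given the types, Assumption 2.1 holds, and every unit in the stratum has response probabilities $q(d)$ and outcome distributions $F_d$, with means $\mu(d)$. The parameter is then $\theta(G)=E[\mu(1)-\mu(0)]$.

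## 3 Main Results

### 3.1 Attrition Bias and Stratum Size

We first define the estimator. Call the $k$ units of stratum $j$ assigned to arm $d$ a *cell*. Let $N_{jd}$ be its number of respondents and $\bar Y_{jd}$ their mean outcome, set to $1/2$ if $N_{jd}=0$. Put
$$z_l=1-\epsilon\cos^2\frac{(2l-1)\pi}{4k},\qquad o_l=\frac{1-z_l}{z_l},\qquad 1\le l\le k.$$
With $e_N$ the elementary symmetric polynomial of degree $N$, define
$$w_k(N)=1-(-1)^N\binom kN^{-1}e_N(o_1,\dots,o_k),\qquad 0\le N\le k.$$
The estimator is
$$\hat\theta^*=\frac1J\sum_{j=1}^J\Big[w_k(N_{j1})\big(\bar Y_{j1}-\tfrac12\big)-w_k(N_{j0})\big(\bar Y_{j0}-\tfrac12\big)\Big].\tag{1}$$
Always $w_k(0)=0$. By Lemma A.1, all weights lie in $[0,2]$ when $\epsilon\le3/4$. For strata of four,
$$w_2(1)=\frac{1-\epsilon/2}{1-\epsilon+\epsilon^2/8},\qquad w_2(2)=\frac{1-\epsilon}{1-\epsilon+\epsilon^2/8}.$$

**Theorem 3.1.** *Suppose Assumption 2.2 holds. Let $J,k\ge1$ and $\epsilon\in(0,1)$.*

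*(a) With the infimum taken over all estimators,*
$$\inf_{\hat\theta}\ \sup_{\mathbf Q(\epsilon,0)}\big|E[\hat\theta]-\theta_n\big|=b_k,$$
*and $\hat\theta^*$ attains it.*

*(b) Over the subclass in which $q_i(1)=q_i(0)$ for all $i$, the corresponding value is $b_{2k}$.*

We compare this benchmark with three simple estimators:

- $\hat\theta^{\rm dim}$, the difference in means among respondents;
- $\hat\theta^{\rm fe}$, the coefficient on treatment in a regression with strata fixed effects;
- $\hat\theta^{\rm eq}$, the unweighted average of $\bar Y_{j1}-\bar Y_{j0}$ over strata with a respondent in each arm.

When $k=1$, the last two both drop incomplete pairs.

**Theorem 3.2.** *In the random-strata model, fix $k$ and let $J\to\infty$. Over all $G$ with $q(1),q(0)\ge1-\epsilon$, the maximum of $|\operatorname{plim}\hat\theta-\theta(G)|$ is*
$$2\rho\ \text{ for }\hat\theta^{\rm dim},\qquad 2\phi\Big(a-\frac{\epsilon-\epsilon^{2k}}{2k-1}\Big)\ \text{ for }\hat\theta^{\rm fe},\qquad \frac{2\epsilon^k}{2-\epsilon^k}\ \text{ for }\hat\theta^{\rm eq}.$$

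BHLT (Remark 3.2) note that either keeping or dropping pairs can be less biased at a particular distribution. In the worst case the ranking is unambiguous. Since $\phi$ is decreasing, fixed effects do strictly worse than the difference in means at every $k$. For pairs, the two biases are $2b_1$ and $(1+\rho^2)b_1$. Neither bias vanishes as $k$ grows, whereas $b_k\approx2(\epsilon/4)^k$ for small $\epsilon$. Equal weighting does converge geometrically, but it loses a factor of roughly $4^k/2$.

**Remark 3.1.** The optimal estimator in Theorem 3.1(b) treats a whole stratum as one cell. In a matched-pair design it gives weight $w_2(1)$ to a unit whose partner attrited, and weight $w_2(2)/2$ to each member of a complete pair. The ratio is $(2-\epsilon)/(1-\epsilon)$. So if treatment does not affect response probabilities, the units that fixed effects discard should count more than double.

**Remark 3.2.** The lower bound concerns what similarity within strata can deliver. It applies, for example, when strata share unobserved characteristics. It also survives a Lipschitz condition with unspecified constant, as in BHLT, provided no two strata share a covariate value. Any values on a finite set of distinct points extend to a Lipschitz function. Known smoothness across strata is extra information. One way to use it is to merge strata, which raises both $k$ and $\delta$. We study that trade-off next.

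### 3.2 Estimation Error and Imperfect Matches

Small bias is of little use if it requires large variance or exact matches. Define
$$\mathcal R=\inf_{\hat\theta}\sup_{\mathbf Q(\epsilon,\delta)}\big(E[(\hat\theta-\theta_n)^2]\big)^{1/2},\qquad r_{n,k}=\max\Big\{b_k,\ \frac1{1+\sqrt{na}}\Big\}.$$

**Theorem 3.3.** *Suppose Assumption 2.2 holds and $0<\epsilon<3/4$. There is a constant $C$, depending only on $\epsilon$, such that for all $J,k\ge1$ and $\delta\in[0,1]$,*
$$\max\Big\{r_{n,k},\frac{\epsilon\delta^2}8\Big\}\le\mathcal R\le\sup_{\mathbf Q(\epsilon,\delta)}\big(E[(\hat\theta^*-\theta_n)^2]\big)^{1/2}\le\Big(1+\frac C{\sqrt{\log n}}\Big)r_{n,k}+C\delta^2.$$

The leading term is the maximum of the bias and sampling terms, rather than the root of their sum of squares. The reason is that bias is largest when mean outcomes are near $0$ or $1$, and then the outcomes have little variance. The estimator does not need to know $\delta$. The following consequences are immediate.

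**Corollary 3.1.** *Under the conditions of Theorem 3.3, let $n\to\infty$, with $k$ and $\delta$ varying arbitrarily.*

*(a) $\mathcal R\asymp\rho^k+n^{-1/2}+\delta^2$. If $\delta^2=o(r_{n,k})$, then $\mathcal R/r_{n,k}\to1$.*

*(b) $\mathcal R=O(n^{-1/2})$ if and only if $\delta=O(n^{-1/4})$ and*
$$k\ge\frac{\log n}{2\log(1/\rho)}-O(1).$$

*(c) If $\delta=o(n^{-1/4})$, then $\sqrt{na}\,\mathcal R\to1$ if and only if $\limsup 4na\rho^{2k}\le1$.*

The proof shows that the lower bound $1/(1+\sqrt{na})$ holds even when every unit is known to attrit with probability exactly $\epsilon$. Past the threshold in (c), unknown heterogeneity in attrition therefore has no first-order minimax cost.

**Remark 3.3.** The lower bounds in Theorem 3.3 hold for every $\epsilon\in(0,1)$. We do not determine the sharp risk for growing $k$ when $\epsilon\ge3/4$.

### 3.3 Attrition without a Known Bound

We now allow any $q(d)\in[0,1]$ in the random-strata model. Let $\Theta(G)$ be the set of values $\theta(G')$ over all $G'$ that generate the same distribution of a stratum's data $(D_i,R_i,Y_i)_{i\in S_j}$ as $G$. By convexity it is an interval. Let $\mathcal F_k$ contain the polynomials $f$ of degree at most $k$ with $f\ge0$ on $[0,1]$ and $f(0)=1$. Define
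$$\lambda_k(d)=\inf_{f\in\mathcal F_k}E[f(q(d))].$$
Let $\alpha_d=1-E[q(d)]$ be the attrition rate in arm $d$. For $k\ge2$ and $\alpha_d\in(0,1)$, let $\kappa_d$ be the correlation between the response indicators of two units in the same cell.

**Theorem 3.4.** *In the random-strata model, $\lambda_k(d)$ is determined by the distribution of $N_{jd}$, and the following hold.*

*(a) The length of $\Theta(G)$ is at most $\lambda_k(1)+\lambda_k(0)$. Equality holds for some $G'$ with the same marginal distributions of $N_{j1}$ and $N_{j0}$.*

*(b) If $k=1$, then for every $G$, $\Theta(G)$ is the Horowitz–Manski interval $[\Delta-\alpha_0,\Delta+\alpha_1]$, where $\Delta=E[Y_i\mid D_i=1]-E[Y_i\mid D_i=0]$.*

*(c) If $k=2$ and $\alpha_d\in(0,1)$, then*
$$\lambda_2(d)=\frac{\kappa_d\alpha_d}{1-\alpha_d+\kappa_d\alpha_d}.$$

*(d) If in fact $q(d)\ge1-\epsilon$ almost surely under $G$, then $\lambda_k(d)\le2b_k$.*

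By (b), ignorability within pairs has no identifying power on its own. By (c), it has a great deal in strata of four, unless attrition is strongly clustered. By (a) and (d), the midpoint of $\Theta(G)$ is within $2b_k$ of the truth. At the level of identification, not knowing $\epsilon$ thus costs at most a factor of two.

**Remark 3.4.** The upper bound in (a) optimizes over bounds of the kind introduced by Lee and Weidner (2026). The equality statement shows that no other use of a stratum's data, including products of outcomes, gives a better guarantee. The number $\lambda_k(d)$ is the largest mass at zero compatible with $k$ moments. It is classical in moment theory, and analogous bounds are used to count unseen species (Harris, 1959; Chao, 1984).

## 4 Numerical Illustration

Take $\epsilon=0.36$, so that $\rho=1/9$. Table 1 evaluates the formulas of Theorems 3.1 and 3.2.

**Table 1: Worst-case bias when attrition probabilities are at most 0.36**

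| Stratum size $2k$ | 2 | 4 | 6 | 8 |
|---|---|---|---|---|
| Fixed effects | 0.439 | 0.319 | 0.281 | 0.263 |
| Difference in means | 0.222 | 0.222 | 0.222 | 0.222 |
| Equal weights | 0.439 | 0.139 | 0.048 | 0.017 |
| Minimax, $\hat\theta^*$ | 0.220 | 0.025 | 0.0027 | 0.0003 |

With strata of four, the weights are $w_2(1)\approx1.250$ and $w_2(2)\approx0.975$. They cut the worst-case bias of the difference in means ninefold. The bias $b_k$ is below the sampling term $1/\sqrt{na}$ up to about $n=2{,}500$ for strata of four, and up to about $n=200{,}000$ for strata of six.

For Theorem 3.4, suppose $\alpha_d=0.2$ and $\kappa_d=0.05$ in both arms. The identified set has length $0.4$ with pairs, and length at most $0.025$ with strata of four.

## 5 Recommendations for Empirical Practice

Our results support using strata of at least four units when attrition is plausibly ignorable within strata, provided the estimator changes too. Neither the difference in means nor a fixed effects regression comes close to the available gain, and (1) attains it.

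If pairs must be analyzed as pairs, incomplete pairs should be kept, in agreement with BHLT. If similar pairs can be merged, Theorem 3.3 applies to the merged strata, so the gain is available without a change of design. When no bound on attrition probabilities is credible, we suggest reporting the within-cell correlation of attrition next to the attrition rate. Together they bound the remaining ambiguity about the average treatment effect.

## A Appendix

Throughout, $C$ denotes constants depending only on $\epsilon$. Put
$$Z_i=(2D_i-1)(2Y_i(D_i)-1)\in[-1,1].$$
Index the $2J$ cells by $c$. Let $\bar Z_c$ be the mean of $Z_i$ over the $N_c$ respondents of cell $c$, or zero if there are none. Then
$$\hat\theta^*=\frac1{2J}\sum_cU_c,\qquad U_c=w_k(N_c)\bar Z_c.$$
Given $D=(D_1,\dots,D_n)$, the $U_c$ are independent. Let $s_i=E[Z_i\mid D]$, and let $\bar s_c$ be its mean over all $k$ units of cell $c$. Since half of the units are treated,
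$$\tilde\theta:=\frac1{2J}\sum_c\bar s_c=\theta_n+\frac1n\sum_i(2D_i-1)(\mu_i(1)+\mu_i(0)).\tag{2}$$
In particular, $\tilde\theta=\theta_n$ when $\delta=0$.

### A.1 Properties of the Weights

Let $T_k$ be the Chebyshev polynomial, so that $T_k(\cos x)=\cos kx$ and $T_k(\cosh x)=\cosh kx$. For $t=\log(1/\rho)$ we have $\cosh t=2/\epsilon-1$, $\sinh t=2\sqrt a/\epsilon$ and $b_k=1/\cosh kt$. Define
$$p_k(q)=b_kT_k\Big(\frac{2-\epsilon-2q}\epsilon\Big).$$
Then $p_k(0)=1$, $|p_k|\le b_k$ on $[a,1]$, and $p_k>0$ on $[0,a]$. The zeros of $p_k$ are $z_1,\dots,z_k$. Write $h=1-w_k$ and $\gamma=a^{-1/2}-1$.

**Lemma A.1.** *(a) If $N\sim{\rm Bin}(k,q)$, then $E[h(N)]=p_k(q)$. (b) $|h(N)|\le\gamma^N$ for $0\le N\le k$.*

*Proof.* Since $1/z_l=1+o_l$,
$$p_k(q)=\prod_l\Big(1-\frac q{z_l}\Big)=\prod_l\big((1-q)-qo_l\big)=\sum_{N=0}^k(-1)^Ne_N(o)\,q^N(1-q)^{k-N}.$$
This is (a). For (b), Maclaurin's inequality gives $e_N(o)/\binom kN\le\bar o^N$, where $\bar o$ is the mean of the positive numbers $o_l$. Finally,
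$$1+\bar o=-\frac{p_k'(0)}k=\frac2\epsilon\cdot\frac{\tanh kt}{\sinh t}=\frac{\tanh kt}{\sqrt a}\le1+\gamma.\qquad\blacksquare$$

### A.2 Proof of Theorem 3.1

*Upper bounds.* Let $\delta=0$, and let $q_c$ be the common response probability in cell $c$. Lemma A.1(a) gives $E[U_c\mid D]=\bar s_c(1-p_k(q_c))$. Since $|\bar s_c|\le1$, (2) shows that the bias of $\hat\theta^*$ is at most $b_k$.

For (b), use $J^{-1}\sum_jw_{2k}(N_j)\bar Z_j$, where $N_j$ and $\bar Z_j$ are computed over the whole stratum. Given $D$ and $N_j\ge1$, the respondents form a uniformly random subset of $S_j$. So $\bar Z_j$ has conditional mean equal to the stratum's treatment effect, which lies in $[-1,1]$. The same argument bounds the bias by $b_{2k}$.

*Lower bounds.* We use the following fact twice. Suppose two finitely supported priors on a model induce the same distribution of the data, and their prior means of $\theta_n$ differ by $2b$. Then every estimator has absolute bias at least $b$ somewhere in the model, because its mean is the same under both priors.

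Let $x_l=1-\epsilon\cos^2(l\pi/2k)$ for $0\le l\le k$. These points increase from $a$ to $1$, and $p_k(x_l)=(-1)^lb_k$. By Lagrange interpolation, every polynomial $f$ of degree at most $k$ satisfies
$$f(0)=\sum_l\ell_lf(x_l),\qquad \ell_l=\prod_{m\ne l}\frac{x_m}{x_m-x_l}.$$
The sign of $\ell_l$ is $(-1)^l$. Taking $f=p_k$ shows that the numbers $\pi_l=b_k|\ell_l|$ sum to one. Also,
$$\sum_l\pi_l(-1)^lf(x_l)=b_kf(0).\tag{3}$$

Fix $\sigma\in\{-1,1\}$. Independently for each $(j,d)$, draw $L$ from $(\pi_l)$. For every $i\in S_j$, set
$$q_i(d)=x_L,\qquad Y_i(d)=\tfrac12\big(1+(2d-1)\sigma(-1)^L\big).$$
This prior is supported in $\mathbf Q(\epsilon,0)$, and $Z_i=\sigma(-1)^L$ throughout the cell. By (2), and (3) with $f=1$, the prior mean of $\theta_n$ is $\sigma b_k$.

Given $D$, cells are independent. Take a specified set of $N\ge1$ units in a cell, and let $f(q)=q^N(1-q)^{k-N}$. The probability that exactly these units respond, with $Z_i=z\in\{-1,1\}$, is
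$$\sum_l\pi_l\frac{1+z\sigma(-1)^l}2f(x_l)=\frac12\sum_l\pi_lf(x_l),$$
by (3) and $f(0)=0$. The probability that nobody responds is also free of $\sigma$. Hence the data have the same distribution under both priors, which proves (a).

For (b), replace $k$ by $2k$ and draw one $L$ per stratum, common to both arms. The same calculation applies with strata in place of cells. $\blacksquare$

### A.3 Proof of Theorem 3.2

We start with a standard bound. Let $W\in[x,1]$ have mean $m$, where $0<x<1$, and let $B\in[0,1]$. By convexity of $(W-m)_+$,
$$\Big|\frac{E[WB]}m-E[B]\Big|\le\frac{E[(W-m)_+]}m\le\frac{(1-m)(m-x)}{m(1-x)}\le\phi(x).\tag{4}$$
The last step uses $m+x/m\ge2\sqrt x$. Equality holds when $W\in\{x,1\}$, $m=\sqrt x$ and $B=I\{W=1\}$.

By the law of large numbers, $\hat\theta^{\rm dim}$ converges to
$$\frac{E[q(1)\mu(1)]}{E[q(1)]}-\frac{E[q(0)\mu(0)]}{E[q(0)]}.$$
Applying (4) to each arm with $x=a$ gives the bound $2\rho$.

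The other two estimators are weighted averages of $\bar Y_{j1}-\bar Y_{j0}$, with weights $\omega(N_{j1},N_{j0})$. For $\hat\theta^{\rm fe}$, partialling out the strata gives $\omega=N_1N_0/(N_1+N_0)$, with $0/0=0$. For $\hat\theta^{\rm eq}$, $\omega=I\{N_1N_0>0\}$. Each estimator converges to $E[W(\mu(1)-\mu(0))]/E[W]$, where $W=E[\omega\mid\text{type}]/\omega(k,k)$.

Both weights are nondecreasing in each count. Hence $W\in[x,1]$, where $x$ is the value of $W$ at $q(1)=q(0)=a$. Applying (4) with $B=(1+\mu(1)-\mu(0))/2$ gives the bound $2\phi(x)$.

For $\hat\theta^{\rm eq}$, $x=(1-\epsilon^k)^2$. For $\hat\theta^{\rm fe}$, let $M=N_1+N_0\sim{\rm Bin}(2k,a)$. Counting pairs of respondents gives $E[N_1N_0\mid M]=M(M-1)k/(2(2k-1))$. Since $\omega(k,k)=k/2$,
$$x=\frac{E[(M-1)_+]}{2k-1}=\frac{2ka-1+\epsilon^{2k}}{2k-1}=a-\frac{\epsilon-\epsilon^{2k}}{2k-1}.$$

All three bounds are attained with two types. Take $q(1)=q(0)\in\{a,1\}$ and $\mu(1)=1-\mu(0)=I\{q(1)=1\}$, with type probabilities that give equality in (4). $\blacksquare$

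### A.4 Proof of Theorem 3.3

The main step is a bound for one imperfectly matched cell, uniform in $k$. Since $\epsilon<3/4$, both $\gamma$ and $\beta:=1-a(1-\gamma)$ lie in $(0,1)$. If $B$ is a sum of $m$ independent Bernoulli variables with means at least $a$, comparison with ${\rm Bin}(m,a)$ gives
$$E[\gamma^B]\le\beta^m,\quad E\Big[\frac1{B+1}\Big]\le\frac1{(m+1)a},\quad E\Big[\frac1{(B+1)(B+2)}\Big]\le\frac1{(m+1)(m+2)a^2}.\tag{5}$$

**Lemma A.2.** *Condition on $D$ and fix a cell, dropping its index. Let $q_i=q_i(D_i)$, with cell mean $\bar q$, and let*
$$v=\frac1k\sum_i\big[(q_i-\bar q)^2+(s_i-\bar s)^2\big].$$
*Then*
$$|E[U]-\bar s|\le b_k|\bar s|+Cv,\tag{6}$$
$$E[(U-\bar s)^2]\le\frac{1-\bar s^2}{ka}+C\Big(\frac1{k^2}+\frac{\sqrt v}k+v^2\Big).\tag{7}$$

*Proof of (6).* The case $k=1$ follows from Lemma A.1(a), so let $k\ge2$. Put $g(N)=w_k(N)/N$, with $g(0)=0$, and $\eta_i=E[R_ig(N)]$. Then $E[U]=\sum_is_i\eta_i$ and $\sum_i\eta_i=1-E[h(N)]$. Therefore
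$$E[U]-\bar s=-\bar s\,E[h(N)]+\frac1{2k}\sum_{i\ne l}(s_i-s_l)(\eta_i-\eta_l).\tag{8}$$

Let $N_{il}=N-R_i-R_l$. Since $R_i-R_l$ vanishes unless exactly one of the two units responds,
$$\eta_i-\eta_l=(q_i-q_l)E[g(1+N_{il})].$$
By $|w_k|\le2$ and (5), the expectation is at most $2/((k-1)a)\le4/(ka)$ in absolute value. Also $\sum_{i,l}|s_i-s_l||q_i-q_l|\le k^2v$. So the last term of (8) is at most $2v/a$ in absolute value.

For $y\in[0,1]$, let $H(y)$ be the value of $E[h(N)]$ when the response probabilities are $\bar q+y(q_i-\bar q)$. Then $H(0)=p_k(\bar q)$. As a function of the probabilities, $E[h(N)]$ is symmetric and affine in each argument. Symmetry gives $H'(0)=0$, and
$$H''(y)=\sum_{i\ne l}(q_i-\bar q)(q_l-\bar q)\,E_y\big[h(N_{il}+2)-2h(N_{il}+1)+h(N_{il})\big].$$
By Lemma A.1(b), (5) and the Cauchy–Schwarz inequality, $|H''(y)|\le4k^2\beta^{k-2}v\le Cv$. Hence $|H(1)|\le b_k+Cv$, and (6) follows from (8).

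*Proof of (7).* Let $M=(\bar Z-\bar s)I\{N\ge1\}$. Then $U-\bar s=M-h(N)(\bar s+M)$, with $|M|\le2$, $|\bar s+M|\le1$ and $|h|\le1$. Thus
$$E[(U-\bar s)^2]\le E[M^2]+5E[|h(N)|]\le E[M^2]+5\beta^k.$$
Let $A=\sum_iR_i(s_i-\bar s)$. Conditioning on the response indicators gives
$$E[M^2]=E\Big[\frac{I\{N\ge1\}}{N^2}\sum_iR_i\operatorname{Var}[Z_i]\Big]+E\Big[\frac{I\{N\ge1\}}{N^2}A^2\Big].\tag{9}$$

For the first term, we have $\operatorname{Var}[Z_i]\le1-s_i^2\le1-\bar s^2+2|s_i-\bar s|$ and $\sum_i|s_i-\bar s|\le k\sqrt v$. For $N\ge1$,
$$\frac1N\le\frac1{N+1}+\frac3{(N+1)(N+2)},\qquad\frac1{N^2}\le\frac6{(N+1)(N+2)}.$$
By (5), the first term of (9) is therefore at most
$$\frac{1-\bar s^2}{ka}+\frac3{k^2a^2}+\frac{12\sqrt v}{ka^2}.$$

For the second term, $|E[A]|=|\sum_i(q_i-\bar q)(s_i-\bar s)|\le kv/2$ and $\operatorname{Var}[A]\le kv/4$. Also $|A|\le2N$, and Chernoff's bound gives $P\{N<ka/2\}\le e^{-ka/8}$. Splitting on this event bounds the second term by
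$$\frac{v^2+v/k}{a^2}+4e^{-ka/8}.$$
Since $v\le2$ and $\beta^k+e^{-ka/8}\le Ck^{-2}$, (7) follows. $\blacksquare$

*Upper bound in Theorem 3.3.* Centering at a cell mean gives a sum of squares no larger than centering at the stratum mean. So, for every assignment,
$$\frac1{2J}\sum_cv_c\le\sum_{d}\big[V(q(d))+4V(\mu(d))\big]\le10\delta^2.$$
Let $u=(2J)^{-1}\sum_c\bar s_c^2\in[0,1]$. Lemma A.2, Jensen's inequality and $\sum_cv_c^2\le(\sum_cv_c)^2$ give
$$|E[\hat\theta^*\mid D]-\tilde\theta|\le b_k\sqrt u+C\delta^2,\qquad \operatorname{Var}[\hat\theta^*\mid D]\le\frac{1-u}{na}+C\Big(\frac1{nk}+\frac\delta n+\delta^4\Big).$$
Now $b_k^2u+(1-u)/(na)\le\max\{b_k^2,1/(na)\}$. The triangle inequality in $\mathbb R^2$ then yields
$$\big(E[(\hat\theta^*-\tilde\theta)^2\mid D]\big)^{1/2}\le\max\Big\{b_k,\frac1{\sqrt{na}}\Big\}+C\Big(\delta^2+\frac1{\sqrt{nk}}+\sqrt{\frac\delta n}\Big).\tag{10}$$

In a block of size $m$, the sum $\sum_i(2D_i-1)x_i$ has mean zero and variance $\frac m{m-1}\sum_i(x_i-\bar x)^2$. By (2),
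$$E[(\tilde\theta-\theta_n)^2]\le\frac2nV(\mu(1)+\mu(0))\le\frac{8\delta^2}n.$$
So the right side of (10), with a larger $C$, also bounds $(E[(\hat\theta^*-\theta_n)^2])^{1/2}$.

It remains to compare each term with $r=r_{n,k}\ge1/(2\sqrt n)$.

- The maximum in (10) is at most $r(1+(na)^{-1/2})$.
- Splitting on whether $\delta\le n^{-1/3}$ gives $\sqrt{\delta/n}\le\delta^2+n^{-2/3}\le\delta^2+2n^{-1/6}r$.
- If $k\ge\log n/(4\log(1/\rho))$, then $(nk)^{-1/2}\le Cr/\sqrt{\log n}$. Otherwise $r\ge\rho^k\ge n^{-1/4}$, so $(nk)^{-1/2}\le n^{-1/4}r$.

Together these give the upper bound.

*Lower bounds in Theorem 3.3.* Theorem 3.1 gives $\mathcal R\ge b_k$, because $\mathbf Q(\epsilon,0)\subseteq\mathbf Q(\epsilon,\delta)$.

Next take $q_i(d)=a$, $Y_i(1)\sim{\rm Bernoulli}(p)$ and $Y_i(0)\sim{\rm Bernoulli}(1-p)$ for all $i$. Then $\theta_n=2p-1$. The respondents' values $(1+Z_i)/2$ are i.i.d. ${\rm Bernoulli}(p)$, and their number is $K\sim{\rm Bin}(n,a)$. Following Hodges and Lehmann (1950), give $p$ a ${\rm Beta}(m/2,m/2)$ prior with $m=\sqrt{na}$. The Bayes risk for $2p-1$ is
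$$E\Big[\frac m{(m+1)(m+K)}\Big]\ge\frac m{(m+1)(m+m^2)}=\frac1{(1+m)^2},$$
by Jensen's inequality. Hence $\mathcal R\ge1/(1+\sqrt{na})$.

Finally, let $q^\circ=1-\epsilon/2$, $\zeta=\epsilon\delta/2$ and $\sigma\in\{-1,1\}$. Draw independent uniform signs $\xi_i$, and let $Y_i(1)$ be Bernoulli, with
$$q_i(1)=q^\circ+\zeta\xi_i,\qquad\mu_i(1)=\frac12+\frac{\sigma\delta}4\Big(\xi_i-\frac\zeta{q^\circ}\Big).$$
Set $q_i(0)=1$ and $Y_i(0)=1/2$. Since $\zeta\le q^\circ$, every realization lies in $\mathbf Q(\epsilon,\delta)$. Averaging over $\xi_i$ gives $E[q_i(1)]=q^\circ$ and $E[q_i(1)\mu_i(1)]=q^\circ/2$. The distribution of the data is therefore free of $\sigma$. The prior mean of $\theta_n$ is $-\sigma\delta\zeta/(4q^\circ)$, which is at least $\epsilon\delta^2/8$ in absolute value. The two-prior argument of Appendix A.2 gives $\mathcal R\ge\epsilon\delta^2/8$. $\blacksquare$

### A.5 Proof of Theorem 3.4

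For $f\in\mathcal F_k$, expand $1-f(q)=\sum_Nw(N)\binom kNq^N(1-q)^{k-N}$ in the Bernstein basis. Then $w(0)=0$, and
$$E[f(q(d))]=1-E[w(N_{jd})],\qquad E[\mu(d)(1-f(q(d)))]=E[w(N_{jd})\bar Y_{jd}].$$
The first identity shows that $\lambda_k(d)$ depends only on the distribution of $N_{jd}$.

(a) Since $f\ge0$ and $\mu(d)\in[0,1]$,
$$0\le E[\mu(d)]-E[w(N_{jd})\bar Y_{jd}]\le E[f(q(d))].\tag{11}$$
This places $E[\mu(d)]$ in an interval determined by the distribution of the data. Optimizing over $f$ in each arm gives the upper bound.

For equality we use the truncated moment theorem (Krein and Nudelman, 1977). It says that if a linear functional on polynomials of degree at most $k$ is nonnegative on those that are nonnegative on $[0,1]$, then it is integration against a finite nonnegative measure on $[0,1]$.

By the definition of $\lambda_k(d)$, the functional $f\mapsto E[f(q(d))]-\lambda_k(d)f(0)$ has this property. Let $\nu_d$ represent it. Then $\nu_d$, together with an atom of mass $\lambda_k(d)$ at zero, is a probability measure with the same first $k$ moments as $q(d)$. It therefore gives the same distribution of $N_{jd}$.

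Draw $q(1)$ and $q(0)$ independently from these measures. In arm $d$, set all outcomes to $1/2$ on the component $\nu_d$, and to a constant $y_d\in[0,1]$ on the added atom. Outcomes on the atom are never observed, so the distribution of the data is free of $(y_1,y_0)$. As $(y_1,y_0)$ varies, $\theta$ covers an interval of length $\lambda_k(1)+\lambda_k(0)$.

(b) Taking $f(q)=1-q$ in (11) gives $\Theta(G)\subseteq[\Delta-\alpha_0,\Delta+\alpha_1]$. For the converse, draw one pair's data under $G$ and build a type from it. If the unit in arm $d$ responded, set $q(d)=1$ and let $F_d$ be the point mass at its outcome. Otherwise set $q(d)=0$ and let $F_d$ be the point mass at $y_d$. This type distribution reproduces the data and has $\theta=\Delta+\alpha_1y_1-\alpha_0y_0$. Varying $(y_1,y_0)$ over $[0,1]^2$ gives the whole interval.

(c) Let $m_l=E[q(d)^l]$. The choice $f(q)=(1-qm_1/m_2)^2$ gives $\lambda_2(d)\le1-m_1^2/m_2$. Conversely, consider the distribution with mass $m_1^2/m_2$ at $m_2/m_1\in(0,1]$ and the rest at zero. It has moments $m_1$ and $m_2$, so every $f\in\mathcal F_2$ satisfies $E[f(q(d))]\ge1-m_1^2/m_2$. Substituting $m_1=1-\alpha_d$ and $m_2-m_1^2=\kappa_d\alpha_d(1-\alpha_d)$ gives the formula.

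(d) The polynomial $(p_k+b_k)/(1+b_k)$ belongs to $\mathcal F_k$ and is at most $2b_k$ on $[a,1]$. $\blacksquare$
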